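# Rank scores with bounded influence and the best guaranteed efficiency in the linear model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much efficiency, relative to least squares, a rank procedure with non-decreasing scores can guarantee when its influence in the response is bounded. The guarantee is the infimum over all error laws with finite variance and finite Fisher information. We obtain: (a) for each bound $c>1$ on the standardized influence of the test, the unique optimal scores, which come from a Riccati equation; (b) the unique optimal scores under each feasible bound on the sensitivity of the estimator, measured in error standard deviations, these being exactly the scores in (a) with $c^2\ge 35/17$; (c) for $c^2\ge35/17$, optimality among all regular asymptotically linear estimators obeying the same bound, and for strongly unimodal errors the corresponding optimum for every $c\ge1$. As $c\to\infty$, the guarantee in (a) falls short of the Chernoff–Savage value 1 by about $(4/e)\phi(c)/c$. The shortfall of truncated normal scores is asymptotically at least $e$ times as large.

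**Keywords:** B-robustness, Chernoff–Savage theorem, Hodges–Lehmann bound, maximin efficiency, R-estimation.

## 1. Introduction

In the model

$$y_i=\theta_0+x_i^T\theta+\varepsilon_i,\qquad 1\le i\le n,$$

let $R_i(\theta)$ be the rank of $y_i-x_i^T\theta$. The slope estimate of Jaeckel (1972) minimizes $\sum_i a_n(R_i(\theta))(y_i-x_i^T\theta)$. The centred scores $a_n(i)$ are generated by a non-decreasing function $J$ on $(0,1)$ with zero integral. The test of McKean and Hettmansperger (1976) uses the drop in this criterion when a hypothesis is relaxed.

Wang and Wiens (1992) showed that the influence of a response on this test is governed by

$$c(J)=\|J\|_\infty/\|J\|_2 .$$

They maximized efficiency at an assumed error law subject to $c(J)\le c$, and obtained truncated versions of the efficient scores. They also found that bounding the influence of the estimator leads to the same family.

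The quantity $c(J)$ does not involve the error law. Their bound on influence therefore holds at every law, although their optimality holds at only one. For the familiar scores, the least efficiency relative to least squares over all error laws is known (Hodges and Lehmann, 1956; Chernoff and Savage, 1958):

1. sign scores have $c(J)=1$ and least efficiency $0$;
2. Wilcoxon scores have $c(J)=\sqrt3$ and least efficiency $0.864$;
3. normal scores have $c(J)=\infty$ and least efficiency $1$.

This suggests a question. *For a given bound on influence, which scores guarantee the greatest efficiency?* We answer it for every bound, over errors with finite variance and finite Fisher information. The answer is never a truncated normal score, and at $c=\sqrt3$ it is not the Wilcoxon score. Moreover, the optimal families for testing and for estimation no longer coincide.

We know of no earlier treatment of this question. Efficiency bounds for other prescribed scores are given by Gastwirth (1970) and by Hallin, Swan and Verdebout (2014). Rieder (1981) derived truncated scores from shrinking neighbourhoods. Collins (1983) and Wiens (1990) studied minimax scores with no constraint on influence. Feng, Kao, Xu and Samworth (2024) and Tu, Wu, Zhang and Zhou (2026) optimize the loss or the scores at a given or estimated error law.

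Three ideas below are borrowed. Lemma 2 adapts the argument of Gastwirth and Wolff (1968). The upper bound in Theorem 3 is a Hampel-type argument (Hampel, Ronchetti, Rousseeuw and Stahel, 1986). Riccati equations enter minimax theory with Huber (1964), and parabolic cylinder densities are known to minimize Fisher information under variance constraints combined with other restrictions (Uhrmann-Klingen, 1995; Shevlyakov and Vilchevski, 2002). The principal new step is Lemma 4, which constructs an unfavourable error law for each competing score.

The problems are formulated in Section 2 and solved in Section 3. Section 4 gives some numerical values.

## 2. Worst-case optimality criteria

The errors are i.i.d. with d.f. $G$. Let $\mathcal G$ be the class of all $G$ with an absolutely continuous density $g$, finite Fisher information and finite variance $\sigma^2(G)$. Symmetry is not assumed. Let $\mathcal U\subset\mathcal G$ be the strongly unimodal laws, those with $\log g$ concave.

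Let $\mathcal J$ be the class of bounded, non-decreasing, non-null functions on $(0,1)$ with zero integral. Functions equal almost everywhere are identified. Uniqueness of optimal scores always means uniqueness up to a positive factor.

Put $h_G=g\circ G^{-1}$. For $G\in\mathcal G$, this function is absolutely continuous and tends to zero at $0$ and $1$, and $h_G'=(g'/g)\circ G^{-1}$. Define

$$A(J,G)=-\int_0^1J\,h_G'\,dt=\int_{(0,1)}h_G\,dJ. \tag{2.1}$$

Suppose that the design has limiting mean $\mu$ and positive definite covariance matrix $C$. Under the usual design conditions (Jurečková, 1971; Jaeckel, 1972; Heiler and Willers, 1988), the slope estimate is asymptotically normal, with influence function

$$C^{-1}(x-\mu)\,J(G(\varepsilon))/A(J,G) \tag{2.2}$$

and covariance matrix $C^{-1}\|J\|_2^2/A^2(J,G)$. Its efficiency relative to least squares is thus

$$\mathcal E(J,G)=\sigma^2(G)A^2(J,G)/\|J\|_2^2 .$$

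This is also the Pitman efficiency of the rank test relative to the $F$-test. We write

$$a(J)=\inf_{G\in\mathcal G}\sigma(G)A(J,G),\qquad \mathcal E_*(J)=\inf_{G\in\mathcal G}\mathcal E(J,G)=\frac{a^2(J)}{\|J\|_2^2},$$

and call $\mathcal E_*(J)$ the *guarantee* of $J$. As in Wang and Wiens (1992), influence is bounded in the response only.

(1) For tests, the problem is:

**(Q1)** Maximize $\mathcal E_*(J)$ over $J\in\mathcal J$, subject to $c(J)\le c$.

(2) For estimators, (2.2) shows that the sensitivity is $\|J\|_\infty/A(J,G)$. In units of $\sigma(G)$, its supremum over $\mathcal G$ is $b(J)=\|J\|_\infty/a(J)$. The problem is:

**(Q2)** Maximize $\mathcal E_*(J)$ over $J\in\mathcal J$, subject to $b(J)\le b$.

(3) One may also admit competitors that are not based on ranks, including adaptive ones. Let $x$ be random and independent of $\varepsilon$. Fix $\lambda\ne0$ and put $z(x)=\lambda^TC^{-1}(x-\mu)$. By Le Cam's third lemma, the influence function $\chi(x,\varepsilon)$ at $G$ of a regular asymptotically linear estimator of $\lambda^T\theta$ satisfies

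$$-E\big[\chi(x,\varepsilon)(x-\mu)\,g'(\varepsilon)/g(\varepsilon)\big]=\lambda. \tag{2.3}$$

Its efficiency relative to least squares is $\sigma^2(G)Ez^2/E\chi^2$. Put

$$v^2(x)=\int\chi^2(x,\varepsilon)\,dG(\varepsilon),\qquad M(x)=\sup_\varepsilon|\chi(x,\varepsilon)|.$$

The constraints in (Q1) and (Q2) extend, respectively, to

$$M(x)\le c\,v(x)\quad\text{for all }x, \tag{2.4}$$

$$M(x)\le b\,\sigma(G)\,|z(x)|\quad\text{for all }x. \tag{2.5}$$

**(Q3)** Find the greatest efficiency that can be guaranteed under (2.3) and one of (2.4), (2.5), over $\mathcal G$ or over $\mathcal U$.

## 3. Solutions to the maximin problems

### A family of scores

For $\beta<1$, let $\psi=\psi_\beta$ be the solution of

$$\psi'(x)=1-x^2+\beta\psi^2(x),\qquad \psi(0)=0. \tag{3.1}$$

It is odd. If $\beta\le0$, then $\psi'\le1-x^2$. If $0<\beta<1$, comparison with the supersolution $x$ gives $\psi(x)\le x$ for $x\ge0$, and so $\psi'\le1-(1-\beta)x^2$ as long as $\psi$ increases. In both cases $\psi'$ has a first positive zero $L$. Since $\psi''(L)=-2L\neq0$, this zero depends continuously on $\beta$.

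Let $G_\beta$ be the law on $[-L,L]$ with density

$$g_\beta(x)\propto\exp\Big(-2\beta\int_0^x\psi(y)\,dy\Big).$$

Write $Q_\beta=G_\beta^{-1}$ and $h_\beta=g_\beta\circ Q_\beta$. Our scores are

$$J_\beta=\psi\circ Q_\beta . \tag{3.2}$$

Put

$$m=\|J_\beta\|_\infty=\psi(L),\quad s=\|J_\beta\|_2,\quad \sigma_\beta=\sigma(G_\beta),\quad \kappa=m\,g_\beta(L),$$

$$c_\beta=\frac ms,\qquad b_\beta=\frac{m}{2\sigma_\beta^3},\qquad \mathcal E_\beta=\frac{4\sigma_\beta^6}{s^2}.$$

All of these are continuous in $\beta$. The density $g_\beta$ jumps at $\pm L$, so $G_\beta$ is only a limit of members of $\mathcal G$.

**Example 1.** For $\beta=0$ we have $\psi=x-x^3/3$ and $L=1$, and $G_0$ is uniform. Thus $J_0$ is the cubic

$$J_0(t)=(2t-1)-\tfrac13(2t-1)^3 .$$

Here $m=2/3$, $s^2=68/315$ and $\sigma_0^2=1/3$. Hence

$$c_0^2=35/17,\qquad b_0=\sqrt3,\qquad \mathcal E_0=35/51 .$$

**Lemma 1.** *For $|x|\le L$,*

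$$\psi'(x)g_\beta(x)=2\int_x^Ly\,g_\beta(y)\,dy. \tag{3.3}$$

*Moreover, $\int\psi'\,dG_\beta=2\sigma_\beta^2$, and*

$$3\sigma_\beta^2=1+\beta s^2,\qquad \sigma_\beta^2=\beta s^2+\kappa,\qquad \beta m^2=L^2-1. \tag{3.4}$$

**Proof.** We have $\psi''=-2x+2\beta\psi\psi'$ and $g_\beta'=-2\beta\psi g_\beta$. Hence $(\psi'g_\beta)'=-2xg_\beta$, and (3.3) follows because $\psi'(L)=0$. Integrating (3.3) gives $\int\psi'\,dG_\beta=2\sigma_\beta^2$. This integral equals $1-\sigma_\beta^2+\beta s^2$ by (3.1), and it equals $2\kappa+2\beta s^2$ by integration by parts. The last identity in (3.4) is $\psi'(L)=0$. □

**Lemma 2.** *Let $G$ have a density and finite variance. Then*

$$\sigma(G)\int h_G\,dJ_\beta\ge2\sigma_\beta^3 .$$

*Equality holds at $G_\beta$, and only at its location-scale transforms.*

**Proof.** Put $K(t)=\int_t^1Q_\beta$. By (3.3), $J_\beta'=2K/h_\beta^2$. For $X\sim G$,

$$\sigma(G)\sigma_\beta\ge\operatorname{Cov}\big[X,Q_\beta(G(X))\big]=\int K(G(x))\,dx\ge\int_0^1\frac K{h_G}\,dt .$$

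Also $\int K/h_\beta\,dt=\int KQ_\beta'\,dt=\sigma_\beta^2$. By the Cauchy–Schwarz inequality,

$$\sigma_\beta^4\le\int_0^1\frac{Kh_G}{h_\beta^2}\,dt\int_0^1\frac K{h_G}\,dt\le\tfrac12\,\sigma(G)\,\sigma_\beta\int h_G\,dJ_\beta .$$

Every step is an equality at $G_\beta$. Equality in the covariance bound makes $G^{-1}$ an affine function of $Q_\beta$. □

For the opposite bound we need a supply of unfavourable laws. Let $\Gamma(t,u)=\min(t,u)-tu$, and for $q\ge0$ put

$$\tau^2(q)=\int_0^1\!\!\int_0^1\Gamma(t,u)\,q(t)q(u)\,dt\,du .$$

A law with quantile function $Q$ has variance $\iint\Gamma\,dQ\,dQ$. This equals $\tau^2(Q')$ when $Q$ is locally absolutely continuous. In what follows, derivatives of monotone functions are taken almost everywhere.

**Lemma 3.** *Let $J\in\mathcal J$. Let $q\ge0$ be integrable, with $J'=0$ almost everywhere on $\{q=0\}$. Then*

$$a(J)\le\tau(q)\int_{\{q>0\}}\frac{J'}q\,dt .$$

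**Proof.** First let $h$ be a Borel function with values in $[\eta,1/\eta]$, where $0<\eta<1$. Choose Lipschitz functions $k_n$, with values in the same interval, that converge to $h$ almost everywhere for the measure $dt+dJ$. Define $G_n$ by

$$h_n(t)=\min\{k_n(t),\,nt,\,n(1-t)\},\qquad G_n^{-1}(t)=\int_{1/2}^t\frac{du}{h_n(u)}. \tag{3.5}$$

The density $g_n=h_n\circ G_n$ is positive and has exponential tails, and $g_n'/g_n$ is bounded. So $G_n\in\mathcal G$.

We have $h_n\ge\eta t(1-t)$, and $\Gamma(t,u)/[t(1-t)u(1-u)]$ is integrable. Dominated convergence gives $\sigma(G_n)\to\tau(1/h)$ and $A(J,G_n)\to\int h\,dJ$. Therefore

$$a(J)\le\tau(1/h)\int h\,dJ .$$

Now let $N$ be a Lebesgue null set carrying the singular part of $dJ$. For $\eta_1,\eta_2>0$ take $h=\eta_1+\mathbf 1_{N^c}/(q+\eta_2)$. Since $1/h\le q+\eta_2$ almost everywhere,

$$a(J)\le\tau(q+\eta_2)\Big(2\eta_1\|J\|_\infty+\int_{\{q>0\}}\frac{J'}q\,dt\Big).$$

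Let $\eta_1$ and $\eta_2$ tend to zero. □

**Lemma 4.** *Let $\beta<1$, and let $J\in\mathcal J$ satisfy $\|J\|_\infty\le m$. Then*

$$a^2(J)\le\tfrac4{27}\big(1+\beta\|J\|_2^2\big)^3, \tag{3.6}$$

*with equality if and only if $J=J_\beta$. In particular, $c(J_\beta)=c_\beta$, $b(J_\beta)=b_\beta$ and $\mathcal E_*(J_\beta)=\mathcal E_\beta$.*

**Proof.** The function $\psi$ maps $[-L,L]$ increasingly onto $[-m,m]$. Put

$$Q=\psi^{-1}\circ J,\qquad q=Q',\qquad \tau=\tau(q),\qquad B=\int_{\{q>0\}}\psi'(Q)\,dt .$$

Then $J'=\psi'(Q)q$ almost everywhere, so Lemma 3 gives $a(J)\le\tau B$. Since $dQ\ge q\,dt$,

$$\tau^2\le\iint\Gamma\,dQ\,dQ\le\int Q^2\,dt .$$

As $\psi'(Q)\ge0$, equation (3.1) yields

$$B+\tau^2\le\int\big[\psi'(Q)+Q^2\big]\,dt=1+\beta\|J\|_2^2 .$$

The arithmetic–geometric mean inequality, applied to $\tau^2,B/2,B/2$, proves (3.6). By Lemma 2 and (3.4), equality holds for $J_\beta$, and $a(J_\beta)=2\sigma_\beta^3$.

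Suppose that equality holds for $J$. The right side of (3.6) is positive, because $1+\beta\|J\|_2^2\ge\min(1,L^2)$. Each step above is then an equality, so:

- $a(J)=\tau B>0$ and $B=2\tau^2$;
- $Q$ is absolutely continuous and $\int Q\,dt=0$;
- $\psi'(Q)=0$ almost everywhere on $\{q=0\}$.

Put $K(t)=\int\Gamma(t,u)q(u)\,du=\int_t^1Q$. This is positive on $(0,1)$ and tends to zero at both ends.

Apply Lemma 3 to $q(1+\eta w)$, with $w$ bounded and $|\eta|$ small. The resulting bound is least at $\eta=0$, so its logarithmic derivative vanishes there:

$$\frac1{\tau^2}\int Kqw\,dt=\frac1B\int\psi'(Q)\,w\,dt .$$

Since $w$ is arbitrary and $B=2\tau^2$,

$$Q'=\frac{\psi'(Q)}{2K},\qquad K'=-Q. \tag{3.7}$$

The constants $\pm L$ solve the first equation, and $Q$ is not constant. By uniqueness for differential equations, $|Q|<L$ on $(0,1)$.

By (3.3) and (3.7), both $K$ and $(\psi'g_\beta)\circ Q$ have logarithmic derivative $-Q/K$. They are therefore proportional. Since $K$ vanishes at both ends, $Q$ runs from $-L$ to $L$. Also, by (3.7), $g_\beta(Q)Q'$ is constant. Hence $G_\beta(Q(t))=t$, and $J=J_\beta$. □

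### Solution to problem (Q1)

**Theorem 1.** *The map $\beta\mapsto c_\beta$ is an increasing bijection from $(-\infty,1)$ onto $(1,\infty)$. For $c=c_\beta$, the unique solution of (Q1) is $J_\beta$, and its guarantee is $\mathcal E_\beta$. For $c=1$, only the sign scores are feasible, and their guarantee is zero.*

**Proof.** Suppose that $c(J)\le c_\beta$, and rescale so that $\|J\|_2=s$. Then $\|J\|_\infty\le m$. By (3.4) and (3.6), $a^2(J)\le4\sigma_\beta^6$, with equality only for $J_\beta$. This proves optimality and uniqueness.

Next we show that $J_\beta$ and $J_\gamma$ are proportional only if $\beta=\gamma$. If they are proportional, $G_\gamma$ gives equality in Lemma 2 for $J_\beta$. Both laws are symmetric, so $Q_\gamma=\rho Q_\beta$ for some $\rho>0$. Thus $\psi_\gamma(\rho x)$ is proportional to $\psi_\beta(x)$, and $g_\gamma(\rho x)$ is proportional to $g_\beta(x)$. Now

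$$\psi_\beta(x)=x+\tfrac13(\beta-1)x^3+\cdots,\qquad g_\beta(x)/g_\beta(0)=1-\beta x^2+\cdots .$$

Comparing coefficients gives $\rho^2(\gamma-1)=\beta-1$ and $\rho^2\gamma=\beta$. Hence $\rho=1$ and $\gamma=\beta$.

By uniqueness in (Q1), the continuous map $\beta\mapsto c_\beta$ is therefore injective. Its limits are $1$ and $\infty$ by Theorem 4(i) and (ii) below, whose proofs use only (3.1) and Lemma 1.

Finally, $c(J)=1$ forces $|J|$ to be constant, so $J$ is a multiple of the sign scores. Lemma 3 with $q=0$ gives $a(J)=0$. □

**Remark.** Each $J_\beta$ is strictly increasing, and $J_\beta'$ tends to zero at both ends of $(0,1)$. So no truncated score solves (Q1) when $c>1$. Nor do the Wilcoxon scores: the bound $0.864$ can be raised with no increase in influence.

### Solution to problem (Q2)

**Theorem 2.** *Every $J\in\mathcal J$ has $b(J)\ge\sqrt3$, with equality only for multiples of the cubic $J_0$. The map $\beta\mapsto b_\beta$ is an increasing bijection from $[0,1)$ onto $[\sqrt3,\infty)$. For $b=b_\beta$ with $0\le\beta<1$, the unique solution of (Q2) is $J_\beta$.*

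**Proof.** Let $\beta\ge0$ and $b(J)\le b_\beta$. Rescale so that $a(J)=2\sigma_\beta^3$. Then $\|J\|_\infty\le m$.

If $\beta=0$, then (3.6) is an equality, so $J=J_0$. This proves the first assertion, and the case $\beta=0$ of the last.

If $\beta>0$ and $\mathcal E_*(J)\ge\mathcal E_\beta$, then $\|J\|_2\le s$. The right side of (3.6) is then at most $4\sigma_\beta^6=a^2(J)$. Equality must hold, so $J=J_\beta$.

As in Theorem 1, uniqueness makes $\beta\mapsto b_\beta$ injective on $[0,1)$. By Theorem 4(i), $b_\beta=c_\beta/\sqrt{\mathcal E_\beta}\to\infty$ as $\beta\uparrow1$. □

**Remark.** For $\beta<0$, Theorems 1 and 2 give $\mathcal E_\beta<35/51$ and $b_\beta>\sqrt3$. So the optimal test scores with $c^2<35/17$ solve (Q2) for no value of $b$: the cubic is better on both counts. This contrasts with the coincidence of the two families at a fixed error law.

### Solution to problem (Q3)

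Define

$$\Lambda(c)=\begin{cases}c^2/3,&1\le c\le c_0,\\ \mathcal E_\beta,&c=c_\beta\ge c_0 .\end{cases}$$

The two expressions agree at $c_0=\sqrt{35/17}$.

**Theorem 3.**

(i) *For every $c\ge1$ there are symmetric laws $G_n\in\mathcal U$ with the following property. If $\chi_n$ satisfies (2.3) and (2.4) at $G_n$, then the upper limit of the efficiencies of the $\chi_n$ is at most $\Lambda(c)$.*

(ii) *For $0<\beta<1$, the same holds with (2.4) replaced by (2.5) with $b=b_\beta$, and $\Lambda(c)$ replaced by $\mathcal E_\beta$.*

(iii) *For every $c\ge1$, some $J\in\mathcal J$ with $c(J)\le c$ has $\mathcal E(J,G)\ge\Lambda(c)$ throughout $\mathcal U$. For $c=c_\beta\ge c_0$ one may take $J_\beta$, and the inequality then holds throughout $\mathcal G$. For $c>c_0$ this choice is unique, even over $\mathcal U$.*

**Proof.** Let $0\le\beta<1$. Since $h_\beta'=-2\beta J_\beta$, the function $h_\beta$ is concave. It is also positive and symmetric on $[0,1]$. Use (3.5) with $k_n=h_\beta$. Then $h_n$ is concave and symmetric, so $G_n$ is symmetric and lies in $\mathcal U$. As in Lemma 3, $\sigma(G_n)\to\sigma_\beta$.

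For large $n$, we have $h_n=h_\beta$ precisely on an interval $[t_n,1-t_n]$, where $nt_n\to g_\beta(L)$. Outside that interval $|h_n'|=n$. Multiply (2.3) by $\lambda^TC^{-1}$, and split the integral over $\varepsilon$ accordingly:

$$Ez^2\le2\beta s\,E\big[|z|v\big]+2nt_n\,E\big[|z|M\big],\qquad E\big[|z|v\big]\le\big(Ez^2\,E\chi_n^2\big)^{1/2}. \tag{3.8}$$

(i) Under (2.4), it follows that the upper limit of the efficiencies is at most

$$\sigma_\beta^2\big(2\beta s+2c\,g_\beta(L)\big)^2 .$$

For $c=c_\beta$, the bracket is $2(\beta s^2+\kappa)/s=2\sigma_\beta^2/s$, and the bound is $\mathcal E_\beta$. For $c\le c_0$, take $\beta=0$. The bound is then $c^2/3$.

(ii) Under (2.5), inequality (3.8) gives

$$1\le2\beta s\,\big(E\chi_n^2/Ez^2\big)^{1/2}+2nt_n\,b_\beta\,\sigma(G_n).$$

The last term tends to $\kappa/\sigma_\beta^2=1-\beta s^2/\sigma_\beta^2$. Hence $\liminf E\chi_n^2/Ez^2\ge s^2/(4\sigma_\beta^4)$, as required.

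(iii) For $c\ge c_0$, the inequality is contained in Lemma 4. For uniqueness, let $\beta>0$, and scale a feasible $J$ so that $\|J\|_2=s$. Then

$$A(J,G_n)\to\int h_\beta\,dJ=g_\beta(L)\big[J(1-)-J(0+)\big]+2\beta\int JJ_\beta\,dt\le2\kappa+2\beta s^2=2\sigma_\beta^2 .$$

The inequality is strict unless $J=J_\beta$.

For $c\le c_0$, consider any $J\in\mathcal J$ satisfying

$$J(1-t)=-J(t),\qquad \tfrac32J_0(t)\le J(t)\le1\quad\text{for }t>\tfrac12. \tag{3.9}$$

Such a $J$ has $\|J\|_\infty=1$. For $G\in\mathcal U$, the function $h_G'$ is non-increasing. By Lemma 2,

$$A(J,G)=\int_{1/2}^1J(t)\big[h_G'(1-t)-h_G'(t)\big]\,dt\ge A\big(\tfrac32J_0,G\big)\ge\frac1{\sqrt3\,\sigma(G)} .$$

Thus $\mathcal E(J,G)\ge c^2(J)/3$. Convex combinations of $\tfrac32J_0$ and the sign scores satisfy (3.9), and by continuity they attain every value of $c(J)$ in $[1,c_0]$. □

**Remark.** Theorem 3 settles (Q3) under (2.4) over $\mathcal U$ for all $c$, and over $\mathcal G$ for $c\ge c_0$. Under (2.5), it settles (Q3) over both classes for $b>\sqrt3$. For $c<c_0$, Theorem 1 gives the optimum over $\mathcal G$ among fixed non-decreasing scores, and this is strictly below $c^2/3$. We do not decide whether other procedures can close that gap. Nor do we treat general estimators at the endpoint $b=\sqrt3$.

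### Large and small bounds

Let $\phi$ and $\Phi$ be the standard normal density and d.f. The optimal B-robust scores of Wang and Wiens (1992) at the normal law are

$$N_r(t)=\max\{-r,\min(\Phi^{-1}(t),r)\}.$$

**Theorem 4.**

(i) *As $\beta\uparrow1$, $c_\beta\to\infty$ and $1-\mathcal E_\beta\sim(4/e)\,\phi(c_\beta)/c_\beta$.*

(ii) *As $\beta\to-\infty$, $c_\beta\to1$ and $\mathcal E_\beta\sim(c_\beta-1)^2\log^2(c_\beta-1)$.*

(iii) *For all $r>0$, $\mathcal E_*(N_r)\le(2\Phi(r)-1)^2$. With $c=c(N_r)$, this bound is $1-(4+o(1))\phi(c)/c$ as $r\to\infty$, and $(9+o(1))(c-1)^2$ as $r\to0$.*

**Proof.** (i) At $\beta=1$, the solution of (3.1) is $x$. Continuous dependence on $\beta$ therefore gives $L\to\infty$. Put $\delta=1-\beta$ and $\eta(x)=x-\psi(x)$. On $[0,L]$ we have $0\le\eta\le x$, and

$$\eta'=\delta x^2+\beta(2x-\eta)\eta,\qquad \eta(0)=0,\qquad \eta'(L)=1. \tag{3.10}$$

Hence $\eta'\ge\beta x\eta$. This gives $\eta(L)\le1/(\beta L)$ and $\eta(x)\le\eta(L)e^{-\beta L(L-x)/2}$. So $\int_0^L\eta=O(L^{-2})$.

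Solving (3.10) with an integrating factor,

$$\eta(L)=\delta\int_0^Ly^2\exp\Big\{\beta(L^2-y^2)-\beta\int_y^L\eta\Big\}\,dy\sim\tfrac14\sqrt\pi\,\delta\,e^{\beta L^2}.$$

It follows that $\delta L^2\to0$. The condition $\eta'(L)=1$ then gives $\eta(L)\sim1/(2L)$, so that

$$\delta\sim\frac{2e^{-L^2}}{\sqrt\pi\,L}.$$

Since $g_\beta(x)\propto\exp(-\beta x^2+2\beta\int_0^x\eta)$, we also have $\kappa\sim Le^{-L^2}/\sqrt\pi$.

For $\beta\ne0$, the identities (3.4) give

$$\mathcal E_\beta=\frac{\beta(1-\kappa)^3}{1-3\kappa},\qquad c_\beta^2=\frac{2(L^2-1)}{1-3\kappa}. \tag{3.11}$$

Thus $1-\mathcal E_\beta=\delta+O(\kappa^2)\sim\delta$, and $L^2=\tfrac12c_\beta^2+1+o(1)$. Substitution proves (i).

(ii) Put $\beta=-k^2$ and $w=g_\beta/g_\beta(0)$. Let $0<d\le L$ and $\rho=(1-d^2)^{1/2}$. Comparison in (3.1) gives $\rho\tanh(\rho kx)\le k\psi(x)\le\tanh(kx)$ on $[0,d]$. Hence

$$\cosh^2(\rho kx)\le w(x)\le\cosh^2(kx),\qquad 0\le x\le d. \tag{3.12}$$

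By (3.3) at $x=0$, we have $\int_0^L2yw(y)\,dy=1$. For fixed $d\in(0,1)$ and large $k$, this is incompatible with (3.12). So $L\to0$.

Now take $d=L$, so that $\rho\to1$. With $H(\ell)=\int_0^\ell2y\cosh^2y\,dy$, we obtain

$$H(\rho kL)\le k^2\le H(kL).$$

As $\log H(\ell)\sim2\ell$, it follows that $kL\sim\log k$. Then $(1-\rho)kL\to0$, so $w(x)/\cosh^2(kx)\to1$ uniformly on $[0,L]$. Since $kL\to\infty$, this implies $\sigma_\beta\sim L$. By (3.4),

$$c_\beta^2=\frac{1-L^2}{1-3\sigma_\beta^2},\qquad \mathcal E_\beta=\frac{4k^2\sigma_\beta^6}{1-3\sigma_\beta^2}.$$

Therefore $c_\beta-1\sim L^2$ and $\mathcal E_\beta\sim4L^4\log^2k$. Finally, $\log(c_\beta-1)\sim-2\log k$.

(iii) Apply Lemma 3 with $q=N_r'$. Then $\tau(q)=\|N_r\|_2$, and the integral equals $2\Phi(r)-1$. This proves the bound.

As $r\to\infty$, we have $\|N_r\|_2^2=1-O(\phi(r)/r)$, so $c^2-r^2\to0$. Also $1-(2\Phi(r)-1)^2\sim4\phi(r)/r$.

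As $r\to0$, we have $\|N_r\|_2^2=r^2[1-(\tfrac43+o(1))r\phi(0)]$. So $2\Phi(r)-1\sim2r\phi(0)\sim3(c-1)$. □

**Remark.** For large $c$, truncation thus loses asymptotically at least $e$ times as much efficiency as is necessary. As $c\downarrow1$, it retains a vanishing fraction of the attainable guarantee. Both comparisons refer to $\mathcal G$. Over $\mathcal U$, the scores $N_r$ are themselves optimal when $r\le\sqrt{2\pi}/3$, since $N_r/r$ then satisfies (3.9).

## 4. A numerical comparison

The function $u=\sqrt{g_\beta}$ solves Weber's equation $u''=\beta(x^2-1)u$. For $\beta\ne0$ we have $\psi=-u'/(\beta u)$. Up to a constant factor, $u=\sum_{j\ge0}u_jx^{2j}$, where $u_{-1}=0$, $u_0=1$ and

$$(2j+2)(2j+1)\,u_{j+1}=-\beta\,(u_j-u_{j-1}).$$

Table 4.1 was obtained from this series, (3.11) and Example 1. Its last column is the upper bound of Theorem 4(iii), evaluated for the truncated normal scores having the same value of $c$. The values in this section are rounded, and no proof depends on them.

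**Table 4.1.** Optimal guarantees over $\mathcal G$

| $\beta$ | $L$ | $c_\beta$ | $b_\beta$ | $\mathcal E_\beta$ | Bound for $N_r$ |
|---|---|---|---|---|---|
| −1 | 0.850 | 1.325 | 1.77 | 0.562 | 0.38 |
| 0 | 1.000 | 1.435 | 1.73 | 0.686 | 0.52 |
| 0.5 | 1.157 | 1.566 | 1.76 | 0.790 | 0.65 |
| 0.75 | 1.319 | 1.717 | 1.84 | 0.867 | 0.76 |
| 0.9 | 1.533 | 1.944 | 2.01 | 0.933 | 0.87 |

Interpolation gives an optimum of about $0.873$ at $c=\sqrt3$. The Wilcoxon scores are therefore close to optimal, though not optimal.

The B-robust scores simulated by Wang and Wiens (1992) have $r=0.99666$ and $c\approx1.39$. Their guarantee is at most $0.464$, whereas about $0.64$ is attainable under the same bound.

The improvement can cost little at the normal law. There the cubic $J_0$ has efficiency $0.906$, against $0.916$ for the truncated normal scores with the same $c$. In exchange, the guarantee rises from at most $0.52$ to $35/51\approx0.686$.

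## References

Chernoff, H. and I.R. Savage (1958), Asymptotic normality and efficiency of certain nonparametric test statistics, *Ann. Math. Statist.* **29**, 972–994.

Collins, J.R. (1983), On the minimax property for R-estimators of location, *Ann. Statist.* **11**, 1190–1195.

Feng, O.Y., Y.-C. Kao, M. Xu and R.J. Samworth (2024), Optimal convex M-estimation via score matching, arXiv:2403.16688.

Gastwirth, J.L. (1970), On asymptotic relative efficiencies of a class of rank tests, *J. Roy. Statist. Soc. Ser. B* **32**, 227–232.

Gastwirth, J.L. and S.S. Wolff (1968), An elementary method for obtaining lower bounds on the asymptotic power of rank tests, *Ann. Math. Statist.* **39**, 2128–2130.

Hallin, M., Y. Swan and T. Verdebout (2014), On Hodges and Lehmann's "6/π result", in: *Contemporary Developments in Statistical Theory* (Springer).

Hampel, F.R., E.M. Ronchetti, P.J. Rousseeuw and W.A. Stahel (1986), *Robust Statistics: The Approach Based on Influence Functions* (Wiley, New York).

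Heiler, S. and R. Willers (1988), Asymptotic normality of R-estimates in the linear model, *Statistics* **19**, 173–184.

Hodges, J.L. and E.L. Lehmann (1956), The efficiency of some nonparametric competitors of the t-test, *Ann. Math. Statist.* **27**, 324–335.

Huber, P.J. (1964), Robust estimation of a location parameter, *Ann. Math. Statist.* **35**, 73–101.

Jaeckel, L.A. (1972), Estimating regression coefficients by minimizing the dispersion of the residuals, *Ann. Math. Statist.* **43**, 1449–1458.

Jurečková, J. (1971), Nonparametric estimate of regression coefficients, *Ann. Math. Statist.* **42**, 1328–1338.

McKean, J.W. and T.P. Hettmansperger (1976), Tests of hypotheses based on ranks in the general linear model, *Comm. Statist. A* **5**, 693–709.

Rieder, H. (1981), Robustness of one- and two-sample rank tests against gross errors, *Ann. Statist.* **9**, 245–265.

Shevlyakov, G.L. and N.O. Vilchevski (2002), *Robustness in Data Analysis: Criteria and Methods* (VSP, Utrecht).

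Tu, J., S. Wu, Y. Zhang and W.-X. Zhou (2026), Generalized rank regression, arXiv:2605.23318.

Uhrmann-Klingen, E. (1995), Minimal Fisher information distributions with compact-supports, *Sankhyā Ser. A* **57**, 360–374.

Wang, Y. and D. Wiens (1992), Optimal, robust R-estimators and test statistics in the linear model, *Statist. Probab. Lett.* **14**, 179–188.

Wiens, D.P. (1990), Minimax-variance L- and R-estimators of location, *Canad. J. Statist.* **18**, 47–57.
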